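# STRONG ERGODICITY AND DUAL ATTAINMENT FOR APPROXIMATE INVARIANT DENSITIES UNDER INFINITELY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonsingular transformation of a standard probability space. We minimize a convex integral functional over densities that are invariant on all sets of a sub-σ-algebra $\mathcal A$ and satisfy finitely many further bounded moment constraints. For finitely many constraints in all, Bose and Murray proved that a sign condition on the test functions makes the dual problem coercive and ensures that its maximum is attained. We determine exactly the σ-algebras to which their theorem extends.

With measurable multipliers, the dual problem is coercive in measure and attains its maximum, for all convex integrands finite on $[0,\infty)$ and all equivalent finite reference measures, if and only if the sign condition holds and $\mathcal A$ is relatively strongly ergodic. Otherwise the entropy dual has no maximizer for a generic bounded reweighting. For a conservative ergodic map of a compact $d$-manifold with a smooth nondegenerate orbit segment of $d$ distinct points, attainment holds for the invariance constraints of an open dense set of $C^2$ observables with fewer than $d$ components. Under the sign condition, strong ergodicity also separates convergence of the entropy multipliers of refining partitions from their generic escape to infinity.

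**Key words.** invariant measure, entropy-like objective, dual attainment, coboundary, strong ergodicity, domain restriction

**AMS subject classifications.** Primary 28D05; Secondary 37A20, 37M25, 49K27

## 1. Introduction.

Let $(X,\mathcal B,\mu)$ be a standard probability space and let $T:X\to X$ be measurable and nonsingular. A density $f$ is invariant when $\int f\,(h\circ T-h)\,d\mu=0$ for every bounded measurable $h$. Bose and Murray [3] impose this identity for finitely many generating functions $h$, select a density by minimizing a convex functional, and compute it from the dual problem. Their main result [3, Theorem 3.3] gives coercivity and attainment for that dual, provided no nonzero combination of the test functions $h\circ T-h$ is nonpositive. We ask: *for which infinite partitions, countable or not, does this theorem remain true?* The question arises when invariance is prescribed for the whole distribution of an observable. It also arises when one follows the multipliers of [3] along finer and finer partitions.

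Fix a sub-σ-algebra $\mathcal A\subseteq\mathcal B$, functions $g_1,\dots,g_N\in L^\infty(X)$ with $N\ge0$, and a domain $D\in\mathcal B$ of positive measure. Usually $D=X$. A *reference measure* is a finite measure $m$ on $D$ equivalent to $\mu|_D$. Our problem is

$$\begin{aligned}&\text{Minimize }\ \Phi(f)=\int_D\phi(f)\,dm\quad\text{over } f\in L^1(m),\\ &\text{subject to }\ \int_D f\,dm=1,\qquad \int_D fg_i\,dm=0\quad(1\le i\le N),\\ &\phantom{\text{subject to }\ }\int_D f\,(h\circ T-h)\,dm=0\quad\text{for all } h\in L^\infty(\mathcal A).\end{aligned}\tag{P}$$

The problem of [3] is the case in which $\mathcal A$ is trivial or finite.

For infinite $\mathcal A$ the sign condition of [3] no longer suffices. The missing hypothesis is *relative strong ergodicity*: almost invariant sets in $\mathcal A$ must be close to invariant ones. Our main result (Theorem 3.5) shows that the following are equivalent:

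1. The sign condition holds and $\mathcal A$ is relatively strongly ergodic.
2. The dual is coercive in measure and has a measurable maximizer, for every reference measure and every proper lower semicontinuous convex $\phi$ that is finite on $[0,\infty)$.
3. The entropy dual for the single measure $\mu$ is coercive in measure.
4. The entropy dual has a maximizer for a nonmeagre set of bounded reweightings of $\mu$.

Feasibility is not assumed. When $\phi^*$ is finite and differentiable, it follows from the theorem, together with the optimality conditions (Theorem 3.8). The domain restriction of [3] is extended in Proposition 3.9.

For finitely many constraints the qualitative theory is well developed. Borwein and Lewis [1] prove attainment under a constraint qualification, and Csiszár and Matúš [7] dispense with that qualification by restricting to a face. Bose and Murray [4] show that the sign condition is also necessary in a related entropy problem. For a finite partition, the entropy problem is matrix balancing [9].

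For infinitely many constraints, general results place the multiplier in a closure or completion of the span of the test functions [6, 10]. It then need not have the form $h\circ T-h$. Explicit potentials are known for the related problem of two prescribed marginals, when the reference measure has a density with respect to a product measure [2, 13]. Lovász [11] treats existence and linear optimization of circulations on measurable spaces. Theorem 3.5 needs no product structure and is an equivalence. To our knowledge it is new.

Several ingredients are borrowed. Strong ergodicity comes from Schmidt [14] and Connes and Weiss [5]. For ergodic countable equivalence relations, Schmidt proved that it is equivalent to closedness of the circle-valued coboundaries [14, Proposition 2.3]. Lemma 3.2 is in the spirit of the theorem that tight cocycles are coboundaries [12]. The sign condition is formally a no-arbitrage condition, and our normalization and convex-combination arguments come from that theory [8].

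Section 4 gives applications. Theorem 4.1 verifies the hypotheses for smooth observables of a conservative ergodic map, using a rank condition at one point. Theorem 4.3 describes the entropy multipliers of refining partitions.

## 2. Formulation with an arbitrary partition basis.

**2.1. Test functions.** Sets and functions are identified modulo $\mu$. We write $L^0(\mathcal A)$ for the real-valued $\mathcal A$-measurable functions, with convergence in measure. A sequence $(v_k)$ is *bounded in measure* if $\sup_k\mu(|v_k|>\tau)\to0$ as $\tau\to\infty$. Equivalently, $\epsilon_kv_k\to0$ in measure whenever $\epsilon_k\to0$. By nonsingularity, composition with $T$ preserves convergence in measure, boundedness in measure and weak\* convergence in $L^\infty$.

Put $\partial h=(h\circ T-h)|_D$ and $G=\operatorname{span}\{g_i|_D\}$, and define

$$\mathcal U_0=\partial L^0(\mathcal A),\qquad \mathcal U=\mathcal U_0+G,\qquad \mathcal U_b=\partial L^\infty(\mathcal A)+G .$$

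Thus $f\in L^1(m)$ is *feasible* for (P) when it has integral one and annihilates $\mathcal U_b$.

The invariant sets form the σ-algebra $\mathcal I=\{E\in\mathcal A:\partial\mathbf 1_E=0\}$. For $h\in L^0(\mathcal A)$ we have $\partial h=0$ exactly when $h$ is $\mathcal I$-measurable. Also $\partial(\mathbf 1_Ih)=\mathbf 1_I\partial h$ for $I\in\mathcal I$. If $E\in\mathcal A$ and $p_E=\mu(E\mid\mathcal I)$, then

$$\operatorname{dist}(E):=\min_{I\in\mathcal I}\mu(E\triangle I)=\int\min\{p_E,1-p_E\}\,d\mu,\tag{2.1}$$

and the minimum is reached at $I=\{p_E>1/2\}$.

Call $h$ *centred* if both $\mu(h>0\mid\mathcal I)$ and $\mu(h<0\mid\mathcal I)$ are at most $1/2$. Subtracting a conditional median centres $h$ without changing $\partial h$. Scalar multiples of centred functions are centred. Fix a subspace $\mathcal G\subseteq G$ with $\mathcal U=\mathcal U_0\oplus\mathcal G$, and a norm on $\mathcal G$. Every $u\in\mathcal U$ then has a *normal form* $u=\partial h+\gamma$, with $h$ centred and $\gamma\in\mathcal G$.

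**2.2. Two conditions.** The sign condition is

**(R)** If $u\in\mathcal U$ and $u\le0$, then $u=0$.

It holds if $D=X$, each $g_i$ has the form $h_i\circ T-h_i$, and $T$ is *conservative*, meaning that $T^{-1}E\subseteq E$ implies $T^{-1}E=E$. Indeed, for conservative $T$, the inequality $h\circ T\le h$ makes every set $\{h>t\}$ invariant.

Relative strong ergodicity is the condition

**(SE)** If $E_k\in\mathcal A$ and $\int_D|\partial\mathbf 1_{E_k}|\,d\mu\to0$, then $\operatorname{dist}(E_k)\to0$.

It does not involve the $g_i$, and it always holds when $\mathcal A$ is finite.

**2.3. Objectives.** Call $\phi:\mathbb R\to(-\infty,\infty]$ *admissible* if it is convex, lower semicontinuous and finite on $[0,\infty)$. Its conjugate then satisfies

$$\phi^*(s)\ge Ks^+-C_K,\qquad C_K=\max\{\phi(0),\phi(K)\},\qquad K\ge0.\tag{2.2}$$

The three objectives used in [3] are admissible. These are the entropy $t\log t$, for which $\phi^*(s)=e^{s-1}$, and the energy $t^2/2$ with or without the restriction $t\ge0$.

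## 3. Main results.

**3.1. The dual problem.** The dual of (P) is

$$\text{Maximize }\ Q(\alpha,u)=\alpha-\int_D\phi^*(\alpha+u)\,dm\quad\text{over }\alpha\in\mathbb R,\ u\in\mathcal U.\tag{3.1}$$

By (2.2), $Q$ takes values in $[-\infty,\infty)$. We call $Q$ *coercive* if, for each $c\in\mathbb R$, the inequality $Q(\alpha,\partial h+\gamma)\ge c$ for normal forms implies that $\alpha$ and $\gamma$ are bounded and that $h$ is bounded in measure. For trivial $\mathcal A$ this is ordinary coercivity modulo the kernel.

Unbounded multipliers are needed (Section 4.3). A classical truncation argument shows that they do no harm.

**Lemma 3.1.** *Let $f\in L^1(m)$ annihilate $\mathcal U_b$, and let $u\in\mathcal U$. If $(fu)^+$ or $(fu)^-$ is integrable, then $fu$ is integrable and $\int fu\,dm=0$.*

*Proof.* Since $f$ annihilates the bounded functions in $G$, we may take $u=\partial h$. Put $h^{(n)}=\max\{-n,\min\{h,n\}\}$. Then $(f\partial h^{(n)})^\pm$ increases to $(f\partial h)^\pm$. For each $n$ the positive and negative parts have equal integrals. Apply monotone convergence. □

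**3.2. Dual attainment.** We first construct a limit of an arbitrary sequence of multipliers that respects the operator $\partial$.

**Lemma 3.2.** *For any sequence $h_k\in L^0(\mathcal A)$ there is an $\mathcal A$-measurable $h:X\to[-\infty,\infty]$ with the following properties.*

1. *For rational $\tau>0$, $\ \mu(|h|>\tau)\le2\sup_k\mu(|h_k|\ge\tau)$. In particular $h$ is finite if $(h_k)$ is bounded in measure.*
2. *Let $v$ be a real measurable function on $D$. If $(\partial h_k-v)^+\to0$ in measure, then $h\circ T\le h+v$ on $D$. If $\partial h_k\to v$ in measure, then $h\circ T=h+v$ on $D$.*

*Proof.* Pass to a subsequence along which $\mathbf 1_{\{h_k>t\}}$ has a weak\* limit $F_t\in L^\infty(\mathcal A)$ for every rational $t$. The $F_t$ are nonincreasing in $t$. Set
$$h=\sup\{t\in\mathbb Q:F_t>1/2\}.$$
Then $\{h>\tau\}\subseteq\{F_\tau>1/2\}$ and $\{h<-\tau\}\subseteq\{1-F_{-\tau}\ge1/2\}$. Markov's inequality gives (1).

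For (2), let $b,t$ be rational and $B=\{x\in D:v(x)<b\}$. The part of $B$ where $h_k\le t$ and $h_k\circ T>t+b$ has measure tending to zero. Hence $F_{t+b}\circ T\le F_t$ on $B$ for every rational $t$, and so $h\circ T\le h+b$ on $B$. As $b$ is arbitrary, $h\circ T\le h+v$. If $\partial h_k\to v$, the same reasoning gives $F_t\le F_{t+b}\circ T$ on $\{v>b\}$, which is the reverse inequality. □

Define the nondecreasing *flux profile*
$$\iota(s)=\inf\Big\{\int_D(\partial\mathbf 1_E)^+d\mu:\ E\in\mathcal A,\ \operatorname{dist}(E)\ge s\Big\},\qquad\inf\emptyset=\infty .$$

**Lemma 3.3.** *For centred $h$, $\tau>0$ and either sign,*
$$\iota\big(\mu(\pm h>\tau)\big)\le\int_D\min\{\tau^{-1}(\partial h)^+,1\}\,d\mu.\tag{3.2}$$
*If (R) and (SE) hold, then $\iota(s)>0$ for every $s>0$.*

*Proof.* Let $E_t=\{h>t\}$. For $0<t<\tau$, (2.1) gives $\operatorname{dist}(E_t)=\mu(E_t)\ge\mu(h>\tau)$. On $D$, the function $(\partial\mathbf 1_{E_t})^+$ is the indicator of $\{h\le t<h\circ T\}$. Its integral over $t\in(0,\tau)$ is therefore at most $\min\{(\partial h)^+,\tau\}$. Fubini's theorem gives (3.2) with the plus sign. For the minus sign use $-\tau<t<0$, where $\operatorname{dist}(E_t)=\mu(h\le t)\ge\mu(h<-\tau)$.

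Now suppose that $\int_D(\partial\mathbf 1_{E_k})^+d\mu\to0$ while $\operatorname{dist}(E_k)\ge s>0$. Along a subsequence, $\mathbf 1_{E_k}\to w$ weak\*. Then $\partial w\le0$, so $\partial w=0$ by (R). Thus $\int_D\partial\mathbf 1_{E_k}d\mu\to0$, and consequently $\int_D|\partial\mathbf 1_{E_k}|\,d\mu\to0$. This contradicts (SE). □

**Lemma 3.4.** *Assume (R) and (SE), and let $u_k=\partial h_k+\gamma_k$ be in normal form.*

1. *If $u_k^+\to0$ in measure, then $\gamma_k\to0$, and $h_k$ and $u_k$ tend to zero in measure.*
2. *If $(u_k^+)$ is bounded in measure, then $(\gamma_k)$ is bounded, and $(h_k)$ and $(u_k)$ are bounded in measure.*
3. *$\mathcal U$ is closed under convergence in measure.*

*Proof.* Multiplying by null sequences of positive scalars shows that (1) implies (2). When all $\gamma_k$ vanish, (1) follows from Lemma 3.3, so (2) also holds in that case.

For (1) in general it suffices to prove $\gamma_k\to0$. Otherwise, pass to a subsequence with $\|\gamma_k\|$ bounded away from zero and divide by $\|\gamma_k\|$. We may then assume that $\gamma_k\to\gamma\ne0$ and $(\partial h_k+\gamma)^+\to0$ in measure. By the case already treated, $(h_k)$ is bounded in measure. Lemma 3.2 provides $h\in L^0(\mathcal A)$ with $\partial h+\gamma\le0$. By (R), $\gamma=-\partial h\in\mathcal U_0\cap\mathcal G=\{0\}$, a contradiction.

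For (3), let $u_k\to u$ in measure. By (2), $(h_k)$ is bounded in measure and $\gamma_k\to\gamma$ along a subsequence. Lemma 3.2 gives $u-\gamma\in\mathcal U_0$. □

For $r>0$ let $\mathcal W_r=\{\psi\in L^\infty(D):|\psi|\le r\}$. With the $L^1$ distance this is a complete metric space.

**Theorem 3.5.** *The following are equivalent.*

- *(a) Conditions (R) and (SE) hold.*
- *(b) For every admissible $\phi$ and every reference measure $m$, the functional $Q$ is coercive and attains its supremum on $\mathbb R\times\mathcal U$.*
- *(c) For the entropy and $m=\mu|_D$, the functional $Q$ is coercive.*
- *(d) For some $r>0$, there is a nonmeagre set of $\psi\in\mathcal W_r$ for which the entropy dual with $dm=e^\psi d\mu$ attains its supremum.*

*Proof.* Clearly (b) implies (c), and it implies (d) by Baire's theorem. The implication (d) ⇒ (a) is proved in Section 3.3.

(a) ⇒ (b). If $Q(\alpha,u)\ge c$, then (2.2) gives
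$$K\int_D(\alpha+u)^+dm\le\alpha-c+C_K\,m(D)\qquad(K\ge0).\tag{3.3}$$
The choice $K=0$ bounds $\alpha$ from below. Suppose that $Q(\alpha_k,u_k)\ge c$ and $\alpha_k\to\infty$. Divide (3.3) by $K\alpha_k$, let $k\to\infty$, and then let $K\to\infty$. This yields
$$\int_D(1+u_k/\alpha_k)^+dm\to0 .$$
In particular $(u_k/\alpha_k)^+\to0$ in measure. By Lemma 3.4(1), $u_k/\alpha_k\to0$ in measure, which contradicts the last display. So $\alpha$ is bounded on each upper level set. Now (3.3) bounds $\int u^+dm$, and Lemma 3.4(2) gives coercivity.

The supremum of $Q$ exceeds $-\infty$ because $\phi^*$ is proper. It is finite because $Q\le\alpha+C_0m(D)$. Take a maximizing sequence $(\alpha_k,u_k)$ with $\alpha_k\to\alpha$. We use the following result [8, Lemma A1.1]: for any nonnegative measurable functions $v_k$, there are $\tilde v_k\in\operatorname{conv}(v_k,v_{k+1},\dots)$ converging almost everywhere to a $[0,\infty]$-valued function.

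Apply it first to $u_k^+$. The limit is finite by Fatou's lemma. Apply it next to the corresponding combinations of the $u_k^-$. We obtain convex combinations $(\tilde\alpha_k,\tilde u_k)$ of the tails of the sequence, with $\tilde\alpha_k\to\alpha$ and with $\tilde u_k$ converging almost everywhere to some $u<\infty$.

By concavity the new sequence is still maximizing. By coercivity $(\tilde u_k)$ is bounded in measure, so $u$ is finite. Lemma 3.4(3) gives $u\in\mathcal U$. Since $\phi^*$ is lower semicontinuous and bounded below, Fatou's lemma shows that $(\alpha,u)$ is a maximizer.

(c) ⇒ (a). If $0\ne u\in\mathcal U$ and $u\le0$, then $Q(0,tu)\ge-1$ for all $t>0$, contradicting coercivity. So (R) holds.

Suppose (SE) fails. Choose $E_k$ with $\operatorname{dist}(E_k)\ge\delta>0$ and $\epsilon_k=\int_D|\partial\mathbf 1_{E_k}|\,d\mu\to0$, where $0<\epsilon_k<1$. With $I_k=\{p_{E_k}>1/2\}$, the functions
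$$h_k=\log(1/\epsilon_k)\,(\mathbf 1_{E_k}-\mathbf 1_{I_k})$$
are centred and are not bounded in measure. Yet $\int_De^{\partial h_k}d\mu\le2$, so $Q(0,\partial h_k)\ge-1$. This again contradicts coercivity. □

*Note.* Take $\mathcal A$ trivial and $D=X$. Then (SE) is automatic, (R) is hypothesis 3 of [3, Theorem 3.3], and hypotheses 1 and 2 there imply that $\phi$ is admissible. The proof of (a) ⇒ (b) used neither boundedness of the $g_i$ nor standardness of $X$. So that theorem is a special case of Theorem 3.5.

**3.3. Generic failure of attainment.** For the entropy and $dm=e^\psi d\mu$, put
$$Z_\psi(u)=\int_De^{u+\psi}d\mu .$$
When this is finite, $\max_\alpha Q(\alpha,u)=-\log Z_\psi(u)$, reached at $\alpha=1-\log Z_\psi(u)$. Attainment thus means that $Z_\psi$ has a minimizer on $\mathcal U$. Let $\mathcal S$ be the set of $\psi\in L^\infty(D)$ for which it does. The minimizer $u_\psi$ is unique by strict convexity. Differentiating in bounded directions shows that
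$$\int_Dv\,e^{u_\psi+\psi}d\mu=0\qquad(v\in\mathcal U_b).\tag{3.4}$$
From $Z_{\psi-v}(u)=Z_\psi(u-v)$ we get
$$\psi-v\in\mathcal S,\qquad u_{\psi-v}=u_\psi+v\qquad(\psi\in\mathcal S,\ v\in\mathcal U_b).\tag{3.5}$$
Finally, expanding the square and using $(u+u')/2\in\mathcal U$ gives
$$\int_D(e^{u/2}-e^{u'/2})^2e^\psi d\mu\le Z_\psi(u)+Z_\psi(u')-2\inf_{\mathcal U}Z_\psi\qquad(u,u'\in\mathcal U).\tag{3.6}$$

**Lemma 3.6.** *If $\psi_j,\psi_j'\in\mathcal S\cap\mathcal W_R$ and $\psi_j-\psi_j'\to0$ in measure, then $u_{\psi_j}-u_{\psi_j'}\to0$ in measure.*

*Proof.* Let $\psi\in\mathcal S\cap\mathcal W_R$ and $u=u_\psi$. Since $u^-e^u\le1$, (3.4) and Lemma 3.1 give
$$\int_Du^+e^{u+\psi}d\mu=\int_Du^-e^{u+\psi}d\mu\le e^R .$$
The functions $e^{u_\psi}$, for $\psi\in\mathcal S\cap\mathcal W_R$, are therefore uniformly integrable.

Fix $\psi_0\in\mathcal S$, and put $u_0=u_{\psi_0}$ and $f_0=e^{u_0+\psi_0}>0$. Since $(u-u_0)^+f_0\le e^{u+\psi_0}$, Lemma 3.1 also gives
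$$\int_D|u-u_0|f_0\,d\mu\le2\int_De^{u+\psi_0}d\mu .$$
So the $u_\psi$, for $\psi\in\mathcal S\cap\mathcal W_R$, are bounded in measure.

Write $u_j=u_{\psi_j}$ and $u_j'=u_{\psi_j'}$. Minimality of $u_j'$ gives
$$Z_{\psi_j}(u_j')-Z_{\psi_j}(u_j)\le\big[Z_{\psi_j}(u_j')-Z_{\psi_j'}(u_j')\big]+\big[Z_{\psi_j'}(u_j)-Z_{\psi_j}(u_j)\big].$$
Both brackets tend to zero by uniform integrability. By (3.6), $e^{u_j/2}-e^{u_j'/2}\to0$ in measure. Multiplying by $e^{-u_j/2}$, which is bounded in measure, completes the proof. □

**Lemma 3.7.** *There is $\epsilon_0>0$ with the following property. If $\gamma\in\mathcal G$, $I\in\mathcal I$, $\mu(X\setminus I)<\epsilon_0$ and $\mathbf 1_I\gamma\in\mathcal U_0$, then $\gamma=0$.*

*Proof.* Otherwise choose counterexamples $(\gamma_l,I_l)$ with $\mu(X\setminus I_l)<2^{-l}$. The invariant sets $J_l=\bigcap_{i\ge l}I_i$ increase to $X$. The subspaces $\{\gamma\in\mathcal G:\mathbf 1_{J_l}\gamma\in\mathcal U_0\}$ are nonzero and decreasing. As $\mathcal G$ is finite-dimensional, they share a nonzero element $\gamma$. Write $\mathbf 1_{J_l}\gamma=\partial h_l$, and let $h=h_l$ on $J_l\setminus J_{l-1}$, with $J_0=\emptyset$. Then $\gamma=\partial h$, contradicting $\mathcal U_0\cap\mathcal G=\{0\}$. □

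*Proof of (d) ⇒ (a).* Pick $\psi\in\mathcal S$. A nonzero $u\le0$ in $\mathcal U$ would give $Z_\psi(u_\psi+u)<Z_\psi(u_\psi)$. Hence (R) holds.

Suppose (SE) fails, and take $E_k\in\mathcal A$ with $\int_D|\partial\mathbf 1_{E_k}|\,d\mu\to0$ and $\operatorname{dist}(E_k)\ge\delta>0$. Fix a rational $\epsilon>0$ with $2\epsilon<\min\{\delta,\epsilon_0,r\}$. For each $\psi\in\mathcal S$ choose a normal form $u_\psi=\partial h_\psi+\gamma_\psi$.

Since $L^0(\mathcal A)$ is separable, $\mathcal S\cap\mathcal W_r$ is a countable union of sets $\mathcal S_l$ on each of which $\gamma_\psi$ is bounded and
$$\mu(|h_\psi-h_{\psi'}|\ge\epsilon)\le\epsilon\qquad(\psi,\psi'\in\mathcal S_l).\tag{3.7}$$
By (d), the closure of some $\mathcal S_l$ contains a nonempty open set $O\subseteq\mathcal W_r$. Fix $\psi_*\in O$. For $E=E_k$ with $k$ large, both
$$\chi=\psi_*\mathbf 1_{\{\partial\mathbf 1_E=0\}}\qquad\text{and}\qquad\chi'=\chi+r\,\partial\mathbf 1_E$$
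belong to $O$.

Choose $\psi_j\to\chi$ and $\psi_j'\to\chi'$ with $\psi_j,\psi_j'\in\mathcal S_l$. Apply Lemma 3.6, with $R=2r$, to $\psi_j$ and $\psi_j'-r\,\partial\mathbf 1_E$. By (3.5),
$$u_{\psi_j}-u_{\psi_j'}\to r\,\partial\mathbf 1_E\quad\text{in measure}.$$
Along a subsequence $\gamma_{\psi_j}-\gamma_{\psi_j'}\to\gamma\in\mathcal G$. Now apply Lemma 3.2 to $h_{\psi_j}-h_{\psi_j'}$. In view of (3.7), it gives an extended real-valued $\mathcal A$-measurable $\eta$ such that
$$\mu(|\eta|>\epsilon)\le2\epsilon,\qquad\eta\circ T=\eta+r\,\partial\mathbf 1_E-\gamma\quad\text{on }D .$$

The set $I=\{|\eta|<\infty\}$ belongs to $\mathcal I$, and $\mu(X\setminus I)<\epsilon_0$. Let $h=r\mathbf 1_E-\eta$ on $I$ and $h=0$ elsewhere. Then $\partial h=\mathbf 1_I\gamma$, so Lemma 3.7 gives $\gamma=0$. Thus $h$ is $\mathcal I$-measurable. The invariant set $\{h>r/2\}$ agrees with $E$ on $\{|\eta|\le\epsilon\}$. Therefore $\operatorname{dist}(E)\le2\epsilon<\delta$, a contradiction. □

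**3.4. Optimality conditions.** Differentiation under the integral would require a growth condition on $\phi^*$, because the multiplier may be unbounded. We avoid it by using the Hahn–Banach theorem.

**Theorem 3.8.** *Assume (R) and (SE). Let $\phi$ be admissible, with $\phi^*$ finite and differentiable on $\mathbb R$. Then (P) has a unique solution, and*
$$\min(\mathrm P)=\max_{\mathbb R\times\mathcal U}Q=\sup_{\mathbb R\times\mathcal U_b}Q .$$
*A pair $(\alpha,u)\in\mathbb R\times\mathcal U$ maximizes $Q$ if and only if $(\phi^*)'(\alpha+u)$ is feasible. In that case this function is the solution of (P).*

*Proof.* Let $f$ be feasible, and suppose $\Phi(f)$ and $Q(\alpha,u)$ are finite. Fenchel's inequality shows that $(fu)^+$ is integrable. By Lemma 3.1,
$$\Phi(f)-Q(\alpha,u)=\int_D\big[\phi(f)+\phi^*(\alpha+u)-f\,(\alpha+u)\big]dm\ge0,\tag{3.8}$$
with equality exactly when $f=(\phi^*)'(\alpha+u)$.

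Let $q=\sup_{\mathbb R\times\mathcal U_b}Q$, which is finite by Theorem 3.5. By (R), $\mathbf 1\notin\mathcal U_b$. So $\ell(\alpha+u)=\alpha$ defines a linear functional on $\mathbb R+\mathcal U_b$, and it satisfies
$$\ell(v)\le q+\int_D\phi^*(v)\,dm.\tag{3.9}$$
The right side is convex on $L^\infty(D)$ and bounded on bounded sets. Hence $\ell$ extends to a bounded functional on $L^\infty(D)$ satisfying (3.9). Testing with $v=\pm\tau\mathbf 1_B$ gives
$$\limsup_{m(B)\to0}|\ell(\mathbf 1_B)|\le\frac{q+\phi^*(0)\,m(D)}{\tau}\qquad\text{for every }\tau>0 .$$
Thus $\ell$ is integration against some $f\in L^1(m)$, and this $f$ is feasible.

In (3.9), let $v(x)$ maximize $f(x)s-\phi^*(s)$ over the first $n$ rationals $s$. Monotone convergence gives $\Phi(f)\le q$. Combined with (3.8) and Theorem 3.5, this proves the equality of values. It also shows that every primal solution equals $(\phi^*)'(\alpha+u)$ for every dual maximizer.

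Conversely, suppose $f=(\phi^*)'(\alpha+u)$ is feasible. Then $f\,(\alpha+u)=\phi(f)+\phi^*(\alpha+u)$, and both terms on the right are bounded below. Lemma 3.1 shows that both are integrable and that $\Phi(f)=Q(\alpha,u)$. So $(\alpha,u)$ is a maximizer. □

**3.5. Domain restriction.** If (R) fails on $X$, we look for a smaller domain on which it holds. Let $\rho$ denote the distribution of $(x,Tx)$ under $\mu$, regarded as a measure on $\mathcal A\otimes\mathcal A$.

**Proposition 3.9.** *There is an essentially largest set $X_0$, possibly null, on which (R) holds.*

1. *Every nonnegative function feasible for (P) on $X$ vanishes outside $X_0$.*
2. *If $\mu(X_0)>0$ and (SE) holds for $D=X_0$, then the restricted dual attains its supremum for every admissible $\phi$. Moreover, some nonnegative feasible function has support exactly $X_0$.*
3. *If $\rho\ll\mu\otimes\mu$ on $\mathcal A\otimes\mathcal A$, then (SE) holds on every domain. This includes every σ-algebra generated by a countable partition.*

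*Proof.* The domains satisfying (R) are closed under countable unions, so one of them has maximal measure and essentially contains the others.

If $f\ge0$ is feasible, Lemma 3.1 shows that (R) holds on $\{f>0\}$. This proves (1). Part (2) follows from Theorems 3.5 and 3.8, since the entropy solution on $X_0$ is strictly positive.

For (3), let $\int_D|\partial\mathbf 1_{E_k}|\,d\mu\to0$. It suffices to treat subsequences along which $\mathbf 1_{E_k}\to w$ weak\*. Then $\mathbf 1_{E_k}\otimes\mathbf 1_{E_k}\to w\otimes w$ weak\*. The distribution of $(x,Tx)$ under $\mu|_D$ has a density with respect to $\mu\otimes\mu$, so we may pass to the limit and obtain
$$\int_D\big[w\,(1-w\circ T)+(1-w)\,w\circ T\big]d\mu=0 .$$
Hence $w=w\circ T\in\{0,1\}$ on $D$. It follows that
$$I_k=\{w=1\}\cup\big(E_k\cap\{0<w<1\}\big)\in\mathcal I .$$
Weak\* convergence gives $\mu(E_k\triangle I_k)\to0$. For a countable partition, $\rho\ll\mu\otimes\mu$ follows from nonsingularity. □

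## 4. Applications.

In this section $D=X$.

**4.1. Smooth observables.** Let $X$ be a compact smooth $d$-manifold, possibly with boundary, and let $\mu$ be equivalent to volume. Let $\xi$ be a $C^2$ map from $X$ to a manifold, and take $\mathcal A=\sigma(\xi)$. The constraints from $\mathcal A$ say that $\xi$ and $\xi\circ T$ have the same distribution under $f\,dm$.

Say that $\xi$ satisfies the *rank condition* if there are an interior point $x_0$ and an integer $J$ such that:

- the maps $\xi_j=\xi\circ T^j$, for $0\le j\le J$, are $C^2$ submersions near $x_0$;
- the kernels of their derivatives at $x_0$ together span the tangent space.

**Theorem 4.1.** *Let $T$ be conservative and ergodic, and let each $g_i$ have the form $h_i\circ T-h_i$.*

1. *If $\xi$ satisfies the rank condition, then (R) and (SE) hold. In particular, the dual attains its supremum for every admissible $\phi$ and every reference measure.*
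2. *Suppose there are distinct interior points $x_0,Tx_0,\dots,T^{d-1}x_0$ near each of which $T$ is a $C^2$ local diffeomorphism. If $1\le d'<d$, then the rank condition holds for an open dense set of $\xi\in C^2(X,\mathbb R^{d'})$.*

*Proof.* (1) Condition (R) was noted in Section 2.2. Let $e_k=\mathbf 1_{E_k}$, with $E_k\in\sigma(\xi)$, satisfy $\partial e_k\to0$ in $L^1$. Pass to a subsequence with a weak\* limit. That limit is invariant, so it is a constant $c$. We must show that $c\in\{0,1\}$.

We compose flows, as in the accessibility arguments of control theory. Choose a basis of the tangent space at $x_0$ whose $i$th vector lies in the kernel of the derivative of some $\xi_{j_i}$. Extend that vector to a $C^1$ vector field, supported near $x_0$ and tangent to the fibres of $\xi_{j_i}$. Its flow $\theta^i_t$ is nonsingular and preserves $e_k\circ T^{j_i}$.

By nonsingularity, $e_k\circ T^j-e_k\to0$ in measure for every fixed $j$. Hence $e_k\circ\theta^i_t-e_k\to0$ in measure. The same then holds for
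$$\theta_{\mathbf t}=\theta^1_{t_1}\circ\dots\circ\theta^d_{t_d},\qquad\mathbf t\in\mathbb R^d .$$

The map $(x,\mathbf t)\mapsto(x,\theta_{\mathbf t}x)$ is a local diffeomorphism at $(x_0,0)$. By bounded convergence and a change of variables, there is a neighbourhood $W$ of $x_0$ such that $e_k(y)-e_k(x)\to0$ in measure on $W\times W$. Therefore
$$c(1-c)\,\mu(W)^2=\lim_k\mu(W\cap E_k)\,\mu(W\setminus E_k)=0 .$$

(2) In a chart at $x_0$, let $L_j$ be the derivative of $\xi_j$ at $x_0$, for $0\le j<d$. The map $\xi\mapsto(L_0,\dots,L_{d-1})$ is linear and continuous. It is onto the space of $d$-tuples of $d'\times d$ matrices, because the orbit points are distinct and the derivatives of $T$ there are invertible. It is therefore an open map.

The tuples of surjective matrices whose kernels span $\mathbb R^d$ form an open set. They are also dense. Indeed, given surjective $L_j$, choose nonzero $v_j\in\ker L_j$ and a nearby basis $(v_j')$. Replace $L_j$ by $L_jO_j$, where $O_j$ is close to the identity and $O_jv_j'=v_j$. The preimage of this open dense set of tuples is open and dense. □

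The basic obstruction to (SE) is a factor of the dynamics contained in $\mathcal A$.

**Proposition 4.2.** *Let $T$ be conservative and ergodic. If $\mathcal A$ contains a nonatomic σ-algebra $\mathcal F$ with $T^{-1}\mathcal F\subseteq\mathcal F$, then (SE) fails.*

*Proof.* We may take $N=0$, so that (R) holds. Choose $S_k\in\mathcal F$ with $0<\mu(S_k)\to0$. The entrance time $\tau_k(x)=\min\{j\ge0:T^jx\in S_k\}$ is almost everywhere finite and $\mathcal F$-measurable. Outside $S_k$ we have $\partial\tau_k=-1$, so $\partial\tau_k\to-1$ in measure. Under (SE), Lemma 3.4(3) would give $-\mathbf 1\in\mathcal U$, contradicting (R). □

The restriction $d'<d$ in Theorem 4.1 therefore cannot be removed. If $X$ is a closed ball in $\mathbb R^d$ and $d'\ge d$, every $\xi$ that is $C^2$-close to the inclusion is injective. Then $\mathcal A=\mathcal B$, and (SE) fails.

**4.2. The entropy method along refining partitions.** Let $N=0$, and let $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ be finite σ-algebras generating $\mathcal A$. Assume (R) for $\mathcal A$. For each $n$ the entropy dual for $\mathcal A_n$, which is the problem treated in [3], has a maximizer $(\alpha_n,\partial h_n)$.

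**Theorem 4.3.** *In this setting the following hold.*

1. *Assume (SE), and let $(\alpha,\partial h)$ maximize the entropy dual for $\mathcal A$, with any reference measure. Then $\alpha_n\to\alpha$, and $h_n-c_n\to h$ in measure for suitable $c_n\in L^0(\mathcal I)$.*
2. *Assume (SE) fails, and fix $r>0$. For all $\psi$ outside a meagre subset of $\mathcal W_r$, the following holds with $dm=e^\psi d\mu$. For no choice of $c_n\in L^0(\mathcal I)$ does $(h_n-c_n)$ have a subsequence bounded in measure.*

*Proof.* Put $Z(u)=\int e^u\,dm$ and $z=\inf_{\mathcal U}Z$. Inequality (3.6) holds with $m$ in place of $e^\psi\mu$. The truncations $v$ of a function $w\in L^0(\mathcal A)$ satisfy $e^{\partial v}\le1+e^{\partial w}$. A bounded $\mathcal A$-measurable function is the bounded almost everywhere limit of its conditional expectations on $\mathcal A_n$. Dominated convergence therefore gives $Z(\partial h_n)\to z$.

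In case (1), $z=Z(\partial h)>0$, so $\alpha_n=1-\log Z(\partial h_n)\to\alpha$. By (3.6), $\partial(h_n-h)\to0$ in measure. Centre $h_n-h$ and apply Lemma 3.4(1).

In case (2), (3.6) shows that $e^{\partial h_n/2}$ is Cauchy in $L^2(m)$. Suppose $(h_n-c_n)$ is bounded in measure along a subsequence. Then so is $(\partial h_n)$, and the $L^2$ limit is strictly positive. Thus $\partial h_n\to v$ in measure for a finite $v$ with $Z(v)=z$. Lemma 3.2 gives $v\in\mathcal U$, so $\psi\in\mathcal S$. By Theorem 3.5, $\mathcal S\cap\mathcal W_r$ is meagre. □

**Remarks 4.4.**

1. For $m=\mu$ we have $\int e^{\partial h_n}d\mu\le1$. Since $s^+\le e^{s-1}$, Lemma 3.3 gives, after centring,
$$\iota\big(\mu(\pm h_n>\tau)\big)\le\frac1{e\tau}.$$
Under (SE) this is a tail bound that does not depend on the number or size of the cells.
2. Let $T$ be conservative and ergodic, let $\mu$ be nonatomic, and let the partitions generate $\mathcal B$. Proposition 4.2 puts us in case (2). Each finite dual problem has a solution, but for a generic weight these solutions escape to infinity.

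**4.3. Examples.**

*Example 1: the sign condition alone is not enough.* Let $Tx=2x\bmod1$, let $\mu$ be Lebesgue measure, and take $\mathcal A=\mathcal B$ and $N=0$. Let $\psi=1$ on $[0,1/2)$ and $\psi=-1$ elsewhere. Condition (R) holds, and $e^{-\psi}$ is a strictly positive feasible function for $dm=e^\psi d\mu$.

If $\partial h$ minimized $Z_\psi$, then by (3.4) and ergodicity $\partial h+\psi$ would be a constant $c$. The sums $\sum_{j<n}\psi\circ T^j-nc=h-h\circ T^n$ would then be bounded in measure. This contradicts the central limit theorem for simple random walk. For $\psi=0$, on the other hand, $u=0$ is a minimizer. So statement (d) of Theorem 3.5 cannot be weakened to attainment for a single weight.

*Example 2: unbounded multipliers.* Let $T$ be the shift of a stationary irreducible birth-and-death chain on $\{0,1,\dots\}$. Take $N=0$, and let $\mathcal A$ be generated by the cells $B_i=\{x_0=i\}$. Conditions (R) and (SE) hold, the latter by Proposition 3.9(3). Put $A_{ij}=m(B_i\cap T^{-1}B_j)$. Testing the entropy solution with $\mathbf 1_{B_0\cup\dots\cup B_i}$ gives
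$$h|_{B_{i+1}}-h|_{B_i}=\tfrac12\log\big(A_{i+1,i}/A_{i,i+1}\big).$$
A suitable $m$ makes the right side any prescribed sequence. The multiplier in Theorem 3.5 therefore cannot in general be taken bounded, or even $\mu$-integrable.

*Example 3: toral endomorphisms.* Let $Tx=Ax$ be an ergodic surjective endomorphism of $\mathbb T^d$, with Haar measure. Let $\xi(x)=Cx\in\mathbb T^{d'}$, where $C$ is an integer matrix of rank $d'$. Here the rank condition is necessary as well as sufficient for (SE).

To see this, let $Y$ be the row space of $C$. The rank condition fails exactly when the rational subspace $W=\bigcap_{j\ge0}YA^j$ is nonzero. Since $WA\supseteq W$, we have $WA=W$. For some integer $n\ge1$, the lattice $n(W\cap\mathbb Z^d)$ lies in $\mathbb Z^{d'}C$, and $A$ maps it into itself. When $W\neq0$, its characters generate a σ-algebra to which Proposition 4.2 applies.

For instance, take $T(x_1,x_2,x_3)=(x_2,x_3,x_1+x_2)$ and $\xi(x)=(x_1,x_2)$. The kernels of $C$, $CA$ and $CA^2$ are spanned by $(0,0,1)$, $(1,0,0)$ and $(1,-1,0)$. Dual attainment thus holds for every admissible objective and every reference measure. This is so even though $(\xi,\xi\circ T)$ is carried by a three-dimensional subtorus of $\mathbb T^4$, so that its distribution is singular with respect to the product of its marginals.
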